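# A Factor Theorem for Nonlinear Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable rational transfer function is divisible by a polynomial $q$ with imaginary roots exactly when its output has finite gain from $q(d/dt)u$. We prove a nonlinear version, including repeated roots. It applies to smooth systems with bounded state whose responses to the bounded solutions of $q(d/dt)u=0$ converge to a smooth family of exponentially stable steady states. Inputs lie in a compact set, but need be neither small nor slow. Finitely many coefficient functions decide whether the gain is finite, and the answer is the same in every $L^p$, $1\le p<\infty$. Within this class, high-pass orders at least add in series, which answers a question of Kuang and Lin. In a square error-feedback loop, a plant-independent internal model bounds the error by the $k$th derivative of the disturbance and set point. The model is necessary if the plant has no pole at the origin. Any loop in the class that regulates to constant set points can be raised to any order by an arbitrarily small set-point correction. Under a weighted incremental gain hypothesis, we also obtain a sharp explicit gain.

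## I. Introduction

In linear control, the multiplicity of a sensitivity zero says how well a loop rejects a drifting disturbance. A zero of multiplicity $k$ at the origin can be recognized in two equivalent ways: the loop rejects polynomials of degree below $k$, or its error is bounded in norm by $d^{(k)}$. The first test is ill suited to nonlinear plants, since a ramp leaves every bounded operating region.

Kuang and Lin [1] used the second test, with $k=1$, to define a nonlinear high-pass system, and verified it for scalar circuits and PI loops. They set aside its natural extension to $k>1$ because nonlinear systems do not commute with differentiation, which breaks the proof that orders add in series.

We show that the extension works for smooth stable systems on bounded signals. This gives nonlinear counterparts of three linear facts.

- **linear** A gain bound from $q(d/dt)u$ amounts to finitely many interpolation conditions.

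  **nonlinear** It amounts to the vanishing of finitely many terms of a weighted series (§III).

- **linear** Multiplicities add in series.

  **nonlinear** They at least add at the origin, and can fail to add elsewhere (§IV).

- **linear** An internal model gives a servomechanism of type $k$, whatever plant it stabilizes.

  **nonlinear** The same is true, and a loop of type one can be raised to any type (§V).

### A. Related work

*1) Systems theory.* Bounds in terms of $\dot u$ are familiar from slowly varying systems [2] and from input-to-state stability with respect to derivatives [3]. For simple roots, our sufficient condition is close to these results and to the standard robustness of an attracting manifold. The main new points concern repeated roots, where the steady-state equations need only hold to a precise weighted order.

Our series solves the invariance equation of Isidori and Byrnes [4]. At the origin it is the classical slow-manifold expansion [5]. Huang and Rugh [6] expand the regulator equations in amplitude, whereas we expand in drift rates at finite amplitude. The use of Gagliardo–Nirenberg inequalities [7], [8] to bound products of derivatives of a bounded function comes from Moser [9].

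*2) Robust control.* The linear internal model principle is due to Francis and Wonham [10]; see [11] for a nonlinear necessity theorem. Integral action rejects constants robustly for many nonlinear plants [12]–[14]. For general exosystems, Bin, Astolfi and Marconi [15] show that smooth finite-dimensional regulators cannot always preserve asymptotic regulation under small $C^0$ perturbations. Higher-order disturbance observers [16] handle polynomial disturbances by using a plant model to make the estimation error dynamics linear.

### B. Contributions

Theorems 1–4 assume smoothness, bounded signals and the stability property in Definition 1.

*1) Systems theory.* Theorem 1 decides for which $1\le p\le p'<\infty$ a supply rate $\gamma|q(d/dt)u|^p-|y|^{p'}$ admits a bounded storage function. Theorem 2 is the composition law. Theorem 5 gives a sharp constant under a separate hypothesis.

*2) Robust control.* Theorem 3 is an internal model principle of every order, valid under unstructured smooth changes of the plant. Theorem 4 turns regulation to constant set points into a gain bound of any order.

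## II. Preliminaries

Consider
$$\dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$
with vector-valued signals and $C^\infty$ maps $f,h$. The system comes with an open set $\mathcal U\subset\mathbb R^{\mathsf d_u}$ and a nonempty compact set $X$ of states. We assume that $X$ is forward invariant under every measurable input with values in a compact subset of $\mathcal U$. For a system that is uniformly bounded-input bounded-state, one can take any bounded $\mathcal U$ and let $X$ be the closure of the set reachable from a ball.

Write $D=d/dt$ and $\|\cdot\|_{p,T}$ for the $L^p(0,T)$ norm. Constants $c>0$ may change between lines. Linear filters start from zero.

Let $q$ be a real monic polynomial of degree $n\geq1$ with roots $\pm\mathrm i\omega_j$ of multiplicity $k_j$, where the $\omega_j\ge0$ are distinct. Let $w=(w_j)$, with $w_j\in\mathbb C^{\mathsf d_u}$ and $w_j$ real if $\omega_j=0$. Set
$$Sw=(\mathrm i\omega_jw_j)_j,\qquad \Lambda w=\operatorname{Re}\sum_jw_j .$$
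The bounded solutions of $q(D)u=0$ are the *tones* $u_w(t)=\Lambda e^{St}w$.

Let $\Omega$ be the set of $w$ for which the closure of $u_w(\mathbb R)$ lies in $\mathcal U$. It is open and invariant under the compact group $\overline{\{e^{St}\}}$. For compact $K\subset\mathcal U$, the set $\Omega_K=\{w:u_w(\mathbb R)\subset K\}$ is compact and invariant.

**Definition 1.** The system *settles for $q$* if there is a smooth map $\pi_0$ on $\Omega$ such that, under each input $u_w$:

1. $x_w(t)=\pi_0(e^{St}w)$ is a solution, and it attracts every solution starting in $X$;
2. the transition matrix $\Phi_w(t,s)$ of the linearization along $x_w$ decays exponentially in $t-s$, uniformly for $w$ in compact subsets of $\Omega$.

No contraction is assumed along other inputs.

For $q=s^k$ we just say *settles*. This means that each constant input in $\mathcal U$ has an equilibrium with Hurwitz Jacobian that attracts $X$. Smoothness is then automatic. The equilibrium is the only one in the compact set $X$, so it varies continuously, and the implicit function theorem applies.

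Definition 1 implies that for each compact $K$ there are $M,\lambda>0$ with
$$|x(t)-x_w(t)|\le Me^{-\lambda t}|x(0)-x_w(0)|\tag{2}$$
for all $w\in\Omega_K$ and all $x(0)$ in a fixed neighborhood of $X$. Indeed, property 2 gives this estimate in a uniform tube around $x_w$. By property 1, continuous dependence and compactness, solutions starting near $X$ enter the tube within a bounded time and stay bounded meanwhile. Gronwall's inequality covers that initial interval.

We use the following Gagliardo–Nirenberg inequality [7], [8]. On a half-line, for $1\le\ell<k$ and $1\le p\le\infty$, every bounded $\alpha\in W^{k,1}_{\rm loc}$ satisfies
$$\big\|\,|\alpha^{(\ell)}|^{k/\ell}\big\|_p\le c\,\|\alpha\|_\infty^{k/\ell-1}\,\|\alpha^{(k)}\|_p .\tag{3}$$

## III. Definition of a nonlinear zero

### A. The index

Suppose the system settles for $q$. A drifting tone has the form $\operatorname{Re}\sum_j\alpha_j(t)e^{\mathrm i\omega_jt}$. Introduce variables $z=(z_{j\ell})$, $0\le\ell<k_j$, standing for $\alpha_j^{(\ell)}e^{\mathrm i\omega_jt}$, with $z_{j0}=w_j$. Set
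$$(Sz)_{j\ell}=\mathrm i\omega_jz_{j\ell},\qquad (Nz)_{j\ell}=z_{j,\ell+1},$$
except that $(Nz)_{j,k_j-1}=0$.

Give the real coordinates of $z_{j\ell}$ the *weight* $\ell/k_j$. A *term of weight $a$* is a polynomial in the variables with $\ell\ge1$, with coefficients smooth on $\Omega$, whose monomials all have total weight $a$. Weights are multiples of $1/\kappa$, where $\kappa=\prod_jk_j$. Locally uniformly in $w$, a term of weight $a$ is $O(\rho^a)$, where
$$\rho(z)=\sum_j\sum_{1\le\ell<k_j}|z_{j\ell}|^{k_j/\ell}.$$

Let $\partial_S,\partial_N$ denote differentiation along the vector fields $Sz,Nz$. The first preserves weight and the second raises it. We seek a formal series $\pi=\sum_a\pi_a$ with
$$(\partial_S+\partial_N)\pi=f(\pi,\Lambda w),\tag{4}$$
expanding $f$ about $\pi_0$. Weight zero holds by Definition 1. At weight $a>0$, the equation reads
$$\partial_S\pi_a=f_x(\pi_0,\Lambda w)\,\pi_a+R_a,$$
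where $R_a$ is determined by the earlier terms. It is solved by
$$\pi_a(z)=\int_{-\infty}^0\Phi_w(0,s)\,R_a(e^{Ss}z)\,ds .$$
This is a term of weight $a$. For smoothness, note that $e^{Ss}$ is an isometry. Variation of constants therefore bounds each $w$-derivative of $\Phi_w(0,s)$ by a polynomial times a decaying exponential.

Expand the output as $h(\pi,\Lambda w)=\sum_aY_a$.

**Definition 2.** The *index* $\nu$ is the least $a<1$ with $Y_a\not\equiv0$. If there is none, then $\nu=1$ and we say that *$q$ divides the system*.

For example, take $q=s^2(s^2+1)^3$. The product of the offset's drift rate and the sinusoid's drift rate has weight $5/6$, so its coefficient must vanish. The square of the offset's drift rate has weight $1$ and is allowed.

### B. The factor theorem

We first show that the series describes the response to arbitrary inputs. Fix a compact $K\subset\mathcal U$ and a function $\chi\in C_c^\infty(\Omega)$ equal to one near $\Omega_K$. Put
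$$\Pi(z)=\chi(w)\sum_{a<1}\pi_a(z),\qquad \widehat Y(z)=\chi(w)\sum_{a<1}Y_a(z).$$

**Lemma 1.** For each $R$ there are $c,\mu>0$ with the following property. Let $x(0)\in X$, let $u$ take values in $K$, and let $z(t)$ be any locally absolutely continuous curve with $|z|\le R$. Define its defect
$$\Delta=|\dot z-(S+N)z|+|u-\Lambda w|+\rho(z).$$
Then, for almost every $t\geq0$,
$$|x-\Pi(z)|+|y-\widehat Y(z)|\le c\Big(e^{-\mu t}+\Delta(t)+\int_0^te^{-\mu(t-s)}\Delta(s)\,ds\Big).\tag{5}$$

*Proof.* For bounded $z$ with $w$ near $\Omega_K$, Taylor's theorem gives
$$(\partial_S+\partial_N)\Pi=f(\Pi,\Lambda w)+O(\rho),\qquad h(\Pi,\Lambda w)=\widehat Y+O(\rho).\tag{6}$$
Indeed, the terms of weight below one cancel, and every monomial of degree $\kappa$ has weight at least one.

Choose $\tau>0$ with $Me^{-\lambda\tau}\le1/4$ in (2). Let $\delta>0$ be small, depending on $\tau$.

*Step 1: a small defect forces a nearby tone.* We claim that there is $L\ge\tau$ such that, whenever $\int_{t-L}^t\Delta\le1/L$, some $\bar w\in\Omega_K$ satisfies
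$$|z(s)-\bar z(s)|\le\delta\quad\text{on }[t-\tau,t],\qquad \bar z(s)=(e^{S(s-t)}\bar w,0).$$
Otherwise take counterexamples with $L\to\infty$ and translate $t$ to zero. By variation of constants, a subsequence converges locally uniformly on $(-\infty,0]$ to a solution of $\dot z=(S+N)z$. Along the limit, $\rho=0$ and $\Lambda w\in K$. It is thus a tone with values in $K$ for negative times, and by almost periodicity for all times. This is a contradiction.

Call $t\ge L$ *good* if $\int_{t-L}^t\Delta\le1/L$.

*Step 2: contraction at good times.* Put $\eta=x-\Pi(z)$, which is uniformly bounded, and
$$g(z,\eta)=f(\Pi(z)+\eta,\Lambda w)-f(\Pi(z),\Lambda w).$$
If $t$ is good, (6) gives $\dot\eta=g(z,\eta)+O(\Delta)$ on $[t-\tau,t]$. Since $g$ is smooth and $g(z,0)=0$, on bounded sets we have
$$|g(z,\eta)-g(\bar z,\bar\eta)|\le c|\eta-\bar\eta|+c|z-\bar z|\,|\bar\eta| .$$

Let $\bar\eta$ solve $\dot{\bar\eta}=g(\bar z,\bar\eta)$ with $\bar\eta(t-\tau)=\eta(t-\tau)$. Then $\Pi(\bar z)+\bar\eta$ is a response to a tone, starting within $c\delta$ of $X$. So (2) bounds $\bar\eta$, and Gronwall's inequality gives
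$$|\eta(t)|\le\big(\tfrac14+c_\tau\delta\big)|\eta(t-\tau)|+c_\tau\int_{t-\tau}^t\Delta .$$
The constant $c_\tau$ does not depend on $\delta$ or $L$. Choosing $c_\tau\delta\le1/4$ yields
$$|\eta(t)|\le\tfrac12|\eta(t-\tau)|+c\int_{t-L}^t\Delta .\tag{7}$$
At good times, (6) also gives $|y-\widehat Y|\le c(|\eta|+\Delta)$.

*Step 3: the remaining times.* If $t\ge L$ is not good, the bounded quantities $|\eta|$ and $|y-\widehat Y|$ are at most $cL\int_{t-L}^t\Delta$. Hence (7) holds for all $t\ge L$, with a larger constant. Iterating it gives (5) with $\mu=(\log2)/\tau$. The term $ce^{-\mu t}$ covers $t\le L$. ∎

Let $F(s)=q(s)/(s+1)^n$.

**Theorem 1 (Factor theorem).** Suppose the system settles for $q$ and has index $\nu$. Let $\theta\ge1$ and $1\le p<\infty$. The following are equivalent:

1. $\theta\nu\ge1$.
2. $\big\||y|^\theta\big\|_{p,T}\le\gamma\|Fu\|_{p,T}+b$ for measurable $u$.
3. $\big\||y|^\theta\big\|_{p,T}\le\gamma\|q(D)u\|_{p,T}+b$ for $u\in W^{n,1}_{\rm loc}$.
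4. $\limsup_{t\to\infty}|y|^\theta\le\gamma\limsup_{t\to\infty}|q(D)u|$ for $u\in C^n$.

Each of 2–4 means that, for every compact $K\subset\mathcal U$, there are constants for which the inequality holds for all such inputs with values in $K$, all $x(0)\in X$ and all $T\ge0$.

In particular, the gain from $q(D)u$ to $y$ is finite exactly when $q$ divides the system.

*Proof.* *(1 ⇒ 2).* We construct a curve $z$ by filtering $u$. Let $s_i$ be the distinct roots of $q$, with multiplicities $n_i$, and expand
$$\frac{(s+1)^{2n}}{q(s)}=P(s)+\sum_i\frac{b_i(s)}{(s-s_i)^{n_i}},\qquad \deg P=n,\quad \deg b_i<n_i .$$
Then
$$1=\frac{PF}{(s+1)^n}+\sum_iL_i,\qquad L_i=\frac{b_iF}{(s+1)^n(s-s_i)^{n_i}} .$$
For $0\le\ell\le n_i$, the filter $(s-s_i)^\ell L_i$ is stable and proper. For $\ell=n_i$ it is a stable proper multiple of $F$.

Extend $u$ by zero to negative times. For the root $s_i=\mathrm i\omega_j$, put $w_j=2L_iu$ if $\omega_j>0$ and $w_j=L_iu$ if $\omega_j=0$. Put $z_{j\ell}=(D-\mathrm i\omega_j)^\ell w_j$, now also for $\ell=k_j$.

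These signals are bounded in terms of $K$. The nonzero entries of $\dot z-(S+N)z$ are the $z_{j,k_j}$. Both these and $u-\Lambda w$ are stable filterings of $Fu$, so their norms are at most $c\|Fu\|_{p,T}$.

Apply (3) on $(-\infty,T]$ to $\alpha_j=e^{-\mathrm i\omega_jt}w_j$, for which $|\alpha_j^{(\ell)}|=|z_{j\ell}|$. It gives the same bound for $\rho(z)$. Thus
$$\|\Delta\|_{p,T}\le c\|Fu\|_{p,T}.\tag{8}$$
Now $|\widehat Y|\le c\rho^\nu$, and $\rho$ and $y-\widehat Y$ are bounded. Since $\theta\ge1$ and $\theta\nu\ge1$,
$$|y|^\theta\le c\big(\rho+|y-\widehat Y|\big).\tag{9}$$
Statement 2 follows from (5), (8), (9) and Young's convolution inequality.

*(2 ⇒ 3).* Write $Fu=(D+1)^{-n}[q(D)u]+\zeta$, where $(D+1)^n\zeta=0$ for $t>0$. Norms on this finite-dimensional solution space are equivalent, so
$$\|\zeta\|_{p,\infty}\le c\|\zeta\|_{p,1}\le c\big(1+\|q(D)u\|_{p,1}\big).$$
This proves 3 for $T\ge1$. Shorter intervals are absorbed in $b$.

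*(1 ⇒ 4).* Use the same curve $z$. Since $\zeta\to0$, the upper limits of $|z_{j,k_j}|$ and $|u-\Lambda w|$ are at most $c\limsup|q(D)u|$. So is that of $\rho(z)$, by (3) with exponent $\infty$ on $[t_0,\infty)$ as $t_0\to\infty$. Apply (5) and (9).

*(3 or 4 ⇒ 1).* Suppose $\theta\nu<1$. Then $\nu<1$, so $Y_\nu(z^*)\ne0$ for some $z^*$. By weighted homogeneity, we may take the entries of $z^*$ with $\ell\ge1$ arbitrarily small. We can then choose smooth $2\pi$-periodic functions $\alpha_j$ with $\alpha_j^{(\ell)}(0)=z^*_{j\ell}$ and with the product of their ranges in a closed ball inside $\Omega$. Choose $K$ so that $\Omega_K$ contains that ball.

For small $\epsilon>0$, set
$$z_{j\ell}(t)=\epsilon^{\ell/k_j}\alpha_j^{(\ell)}(\epsilon^{1/k_j}t)\,e^{\mathrm i\omega_jt},\qquad u=\Lambda w .$$
Then $w(t)\in\Omega_K$, $\Delta=O(\epsilon)$ and $q(D)u=O(\epsilon)$. By Lemma 1,
$$y(t)=\epsilon^\nu\,\Gamma(t\varpi_\epsilon)+O(\epsilon^{\nu+1/\kappa})+O(e^{-\mu t}),$$
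where $\varpi_\epsilon=(\epsilon^{1/k_j},\omega_j)_j$. The function $\Gamma$ is continuous on a torus, is independent of $\epsilon$, and has $\Gamma(0)\ne0$.

Let $\mathcal O$ be a symmetric neighborhood of zero on which $|\Gamma|\ge|\Gamma(0)|/2$. Cover the torus by $J$ open sets, each with its difference set inside $\mathcal O$. During $[0,T]$, the orbit $t\varpi_\epsilon$ spends time at least $T/J$ in one of them. Subtracting one visiting time and using symmetry shows that it spends time at least $T/(2J)$ in $\mathcal O$ during $[0,T]$.

Hence $|y|^\theta\ge c\epsilon^{\theta\nu}$ on a set of lower density at least $1/(2J)$, uniformly in small $\epsilon$. Statement 4, or statement 3 divided by $T^{1/p}$ with $T\to\infty$, now gives $\epsilon^{\theta\nu}\le c\epsilon$. This fails as $\epsilon\to0$. ∎

If the roots are simple, $Y_0$ is the only term. Qualitative regulation then already implies a quantitative guarantee.

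**Corollary 1.** Suppose $q$ has simple roots and the system settles for $q$. Then $y\to0$ under every tone $u_w$, $w\in\Omega$, if and only if statement 3 holds with $\theta=1$.

*Remark 1.* Statement 3 bounds $\int_0^T\big(|y|^{\theta p}-(2\gamma)^p|q(D)u|^p\big)dt$ by $(2b)^p$. The supremum over admissible continuations is therefore a bounded storage function of $(x,u,\dots,u^{(n-1)})$ in the integral sense of Willems [17]. Conversely, such a function implies statement 3. For $q=s$, this is the integrated form of the property NHP(1) of [1].

## IV. Higher-order filters and compositionality

Take $q=s^k$ and multiply all weights by $k$. The variables are now $u_0,u_1,\dots$, where $u_\ell$ stands for $u^{(\ell)}$ and has weight $\ell$. Equation (4) becomes
$$\partial\pi=f(\pi,u_0),\qquad \partial=\sum_{\ell\ge0}u_{\ell+1}\frac{\partial}{\partial u_\ell}.$$
Each term is found uniquely by differentiating earlier terms and inverting $f_x$. The resulting series $\pi$ and $Y=\sum_jY_j$ do not depend on $k$.

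**Definition 3.** The *order* of a system that settles is the least $j$ with $Y_j\not\equiv0$, or $\infty$ if there is none.

By Theorem 1, the order is at least $k$ exactly when
$$\|y\|_{p,T}\le\gamma\|u^{(k)}\|_{p,T}+b\tag{10}$$
on every compact input range. This is the tentative definition of NHP($k$) in [1], restricted to bounded inputs.

For series $P,V$, with $V_0$ taking values in the domain of $P$, define
$$P[V]=P(V,\partial V,\partial^2V,\dots)$$
by expanding the coefficients of $P$ about $V_0$. This substitution never lowers weight. By the chain rule, it commutes with $\partial$ and with the application of smooth maps.

**Lemma 2.** Let $\mathcal G$ be a component of a larger system, and suppose both settle. Suppose that at the equilibria of the larger system, the state and input of $\mathcal G$ lie in $X_{\mathcal G}$ and $\mathcal U_{\mathcal G}$. If the input of $\mathcal G$ has series $V$, its output has series $Y^{\mathcal G}[V]$.

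*Proof.* Both $\pi^{\mathcal G}[V]$ and the series of the state of $\mathcal G$ solve $\partial P=f^{\mathcal G}(P,V)$ with leading term $\pi_0^{\mathcal G}(V_0)$. The Jacobian is invertible, so the higher terms agree. ∎

**Theorem 2 (Composition).** Let $\mathcal G,\mathcal H$ settle, with finite orders $j,k\ge1$, and suppose $h^{\mathcal H}(X_{\mathcal H}\times\mathcal U_{\mathcal H})\subset\mathcal U_{\mathcal G}$. Then $\mathcal G\mathcal H$ settles and has order at least $j+k$.

Let $G_j$ be the coefficient of $s^j$ in the transfer function of $\mathcal G$ linearized at input zero. If $G_j$ is injective, the order is exactly $j+k$.

*Proof.* The set $X_{\mathcal H}\times X_{\mathcal G}$ is invariant, and the Jacobian at each equilibrium is block triangular and Hurwitz. Lemma 1, with $q=s$ and constant $z$, shows that a converging input produces a converging state. So the cascade settles.

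By Lemma 2, its series is $Y^{\mathcal G}[Y^{\mathcal H}]$. Each monomial of $Y^{\mathcal G}$ has some weight $j'\ge j$ and some number $i\ge1$ of derivative factors. Since $\partial^\ell Y^{\mathcal H}$ has no terms below weight $k+\ell$, the monomial contributes only at weights at least $j'+ik\ge j+k$.

Only the part of $Y_j^{\mathcal G}$ that is linear in $u_j$ can contribute at weight $j+k$. By the recursion, its coefficient at input zero is $-h_xf_x^{-j-1}f_u=G_j$. The contribution is thus $G_j\partial^jY_k^{\mathcal H}$.

Finally, $\partial$ is injective on terms of positive weight: if $u_\ell$ is the highest variable in $P$, then $\partial P$ depends on $u_{\ell+1}$. ∎

### A. Example: diode-capacitor stages

The filter $\dot x=\lambda\sinh(u-x)$, $y=u-x$ of [1] settles with $\mathcal U=(-R,R)$ and $X=[-R,R]$, for every $R$. It has $Y_0=0$ and $Y_1=u_1/\lambda$. A buffered chain of $k$ such stages therefore has order exactly $k$. It satisfies (10) for every $1\le p<\infty$ and every bound on the input amplitude.

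### B. Example: a zero that linearization misjudges

Let $H=s/(s+1)$ and $y=H^3u+(Hu)^2$. Every equilibrium linearization has a triple zero at the origin. Yet $Y_2=u_1^2$, so the order is two.

A ramp gives a nonzero limiting output. Thus order two does not imply rejection of ramps, and the amplitude restriction in (10) cannot be dropped.

### C. Example: zeros away from the origin

Suppose the largest frequency $\omega$ of $q$ is positive and has multiplicity $k$. Both $F$ and the scalar system $\mathcal Hu=u\cdot Fu$ have finite gain from $q(D)u$ on bounded inputs.

Take $u=\cos((\omega+\epsilon)t)$. The cascade $F\mathcal H$ produces a second harmonic of size comparable to $\epsilon^k$, while $q(D)^2u=O(\epsilon^{2k})$. It therefore has no finite gain from $q(D)^2u$.

## V. Application to robust control

The input is now $u=(d,r)$, a disturbance and a set point. The output is the error $e\in\mathbb R^m$.

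### A. An internal model principle

Consider the square error-feedback loop
$$\begin{aligned}\dot x&=f(x,v,d),& e&=h(x,d)-r,\\ \dot\xi&=\phi(\xi,e),& v&=\psi(\xi,e)\in\mathbb R^m.\end{aligned}\tag{11}$$

**Definition 4.** The controller *contains a model of order $k$ at $\xi^*$* if there is a series $\Xi$ in $v_0,v_1,\dots$, defined for $v_0$ near $v^*=\psi(\xi^*,0)$, such that $\Xi_0(v^*)=\xi^*$ and
$$\partial\Xi=\phi(\Xi,0),\qquad\psi(\Xi,0)=v_0\qquad\text{at all weights below }k.\tag{12}$$

The definition does not mention the plant. A chain of $k$ integrators satisfies it with $\Xi=(v_0,\dots,v_{k-1})$.

**Theorem 3.** Suppose (11) settles, and let $k\ge1$.

1. Suppose that at each equilibrium $e=0$ and the controller contains a model of order $k$ at its state. Then the loop has order at least $k$.
2. The converse holds if the plant Jacobian $f_x$ is invertible at each equilibrium.
3. A controller containing a model of order $k$ has at least $mk$ states.

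*Proof.* Let $\Xi',V,E$ be the closed-loop series of $\xi,v,e$.

*1.* Fix an equilibrium and its model $\Xi$. The closed-loop Jacobian is invertible, so the derivative $\phi'=(\phi_\xi,\phi_e)$ is onto. Near $(\xi^*,0)$, the zero set of $\phi$ is therefore a manifold of dimension $m$.

By (12), it contains $\{(\Xi_0(v),0)\}$, which also has dimension $m$ because $\psi(\Xi_0(v),0)=v$. The two coincide locally. It follows that nearby equilibria lie on the model and that $\ker\phi'\cap\ker\psi'=\{0\}$.

Put $\Theta=\Xi'-\Xi[V]$. We have just shown that $\Theta_0=0$ and $E_0=0$ locally. Suppose both series vanish below weight $j$, where $1\le j<k$. Substitute $V$ in (12) and subtract from the controller equations. Since $\partial\Theta$ has no term of weight $j$, we obtain
$$\phi'(\Theta_j,E_j)=0,\qquad\psi'(\Theta_j,E_j)=0.$$
Hence $\Theta_j=0$ and $E_j=0$. Induction gives order at least $k$.

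*2.* Freeze $d$. Differentiating the equilibrium equations in $r$ gives
$$-h_xf_x^{-1}f_v\,\frac{\partial V_0}{\partial r}=I,$$
so $V_0$ is locally invertible. We can thus solve $V[R]=v_0$ for a series $R$. Take $R_0=V_0^{-1}$. At weight $j$, the unknown $R_j$ appears only through $(\partial V_0/\partial r)R_j$, so it is determined by the earlier terms.

Since $E[R]$ vanishes below weight $k$, the series $\Xi=\Xi'[R]$ satisfies (12).

*3.* Let $C_0=\partial\Xi_0/\partial v_0$, and let $C_j$ be the coefficient of $v_j$ in $\Xi_j$. Equation (12) gives
$$\psi_\xi C_0=I,\qquad\phi_\xi C_0=0,\qquad\phi_\xi C_j=C_{j-1}\quad(1\le j<k).$$
These are $m$ independent Jordan chains of length $k$. ∎

*Remark 2.* The proof of part 1 shows that every zero of $\phi$ near $(\xi^*,0)$ also carries the model. So suppose a controller achieves order $k$ with one plant that has no pole at the origin. Then it does so with every smooth plant for which the loop settles and the equilibrium values of $(\xi,e)$ stay sufficiently near the original ones. The dimension of the plant and the way the disturbance enters may both change.

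### B. From type one to every type

Now take any closed loop $\dot x=f(x,d,r)$, $e=h(x,d)-r$, where $x$ includes the controller state. Choose a smooth saturation $\sigma$ with $\sigma(e)=e$ near zero and $|\sigma(e)|\le\min(|e|,\delta)$. Add the stage
$$\dot\eta=-\epsilon\big(\eta+\sigma(e)\big),\qquad r=\tilde r+\eta,\qquad|\eta(0)|\le\delta .\tag{13}$$
This is the automatic-reset form of a PI element [18]. The new set point is $\tilde r$, and the new error is $\tilde e=h(x,d)-\tilde r=e+\eta$.

**Theorem 4.** Suppose the loop settles and $e\to0$ for every constant $(d,r)\in\mathcal U$. Let $\mathcal U'$ be open with compact closure in $\mathcal U$, and let $k\ge1$ and $\delta_0>0$.

Then $k-1$ nested stages (13) can be chosen so that the resulting loop settles on $\mathcal U'$ and has order at least $k$. All original initial states in $X$ are allowed, and the total set-point correction never exceeds $\delta_0$.

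*Proof.* We show that one stage raises order at least $j\ge1$ to order at least $j+1$. Take $\delta$ so small that
$$K=\overline{\mathcal U'}+\{(0,\eta):|\eta|\le\delta\}\subset\mathcal U .$$
Then $X\times\{|\eta|\le\delta\}$ is invariant.

*Attraction.* Freeze $(d,\tilde r)$. Theorem 1 gives
$$\|e\|_{2,T}\le\gamma\|\dot\eta\|_{2,T}+b,$$
with $\gamma,b$ independent of $\epsilon$. Since $s/(s+\epsilon)$ has $L^2$ gain one, (13) gives
$$\|\dot\eta\|_{2,T}\le\epsilon\|e\|_{2,T}+\delta\sqrt\epsilon .$$
If $\epsilon\gamma<1$, then $e\in L^2$, and so $\eta\to0$. Lemma 1 now gives $x\to\pi_0(d,\tilde r)$.

*Linearization.* Let $G$ be the linearized transfer function from $r$ to $e$. Since $G(0)=0$,
$$G(s)=s\,h_x(sI-f_x)^{-1}f_x^{-1}f_r .$$
Thus $|G(s)|\le\gamma'|s|$ on $\operatorname{Re}s\ge0$, uniformly over $K$. An eigenvalue of the new loop in that half-plane would make $(s+\epsilon)I+\epsilon G(s)$ singular. This is impossible when $\epsilon\gamma'<1$. So the new loop settles.

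*Order.* Let $E,Z$ be the series of $e,\eta$ in the new loop. By Lemma 2, $E$ has no terms below weight $j$. In particular $\sigma(E)=E$, and (13) reads
$$(\partial+\epsilon)Z=-\epsilon E .$$
Hence $Z$ has no terms below weight $j$. The new error has series $E+Z=-\epsilon^{-1}\partial Z$, which has none below weight $j+1$.

Repeat this step along nested open sets between $\mathcal U$ and $\mathcal U'$, each time with $\delta\le\delta_0/k$. ∎

The stages use no model of the plant. The plant affects only how small their parameters must be.

### C. Example: nonlinear PI control

Consider the loop of [1] with a set point added:
$$\dot y=-G(y-r)-\xi+d,\qquad\dot\xi=\varphi(y-r).$$
Assume that $G,\varphi$ are smooth, vanish at zero, and have slopes between two positive constants. We use the storage function of [1],
$$V=\xi^2+(G(y)+\xi)^2+4\int_0^y\varphi .$$
It is comparable to $y^2+\xi^2$. For $d=r=0$,
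$$\dot V=-2\varphi(y)G(y)-2G'(y)(G(y)+\xi)^2\le-cV .$$
The shift $(y,\xi)\mapsto(y-r,\xi-d)$ gives exponential stability for every constant input. Bounded inputs add $O(\sqrt V)$ to $\dot V$, so large sublevel sets are invariant.

The loop therefore settles on every bounded $\mathcal U$. On any prescribed bounded range, $k-1$ stages give
$$\|y-\tilde r\|_{p,T}\le\gamma\big\|(d,\tilde r)^{(k)}\big\|_{p,T}+b,\qquad1\le p<\infty .$$

## VI. Discussion: an explicit gain

The constants in Theorem 1 come from compactness. A weighted incremental gain bound gives an explicit constant, with no smoothness or amplitude restriction. The argument adapts the classical removal of a Blaschke factor in the Schwarz lemma.

For $\lambda>0$, write
$$[u]_T^2=\int_{-\infty}^Te^{-2\lambda(T-t)}|u(t)|^2\,dt,\qquad B(s)=\frac{q(s)}{q(s+2\lambda)} .$$

**Theorem 5.** Let $\mathcal H$ act on signals on $\mathbb R$ of at most polynomial growth. Suppose that $[\mathcal Hu-\mathcal Hv]_T\le M[u-v]_T$ for all $u,v,T$. Then $\mathcal H$ annihilates every solution of $q(D)v=0$ if and only if
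$$\int_{-\infty}^T|\mathcal Hu|^2\,dt\le M^2\int_{-\infty}^T|Bu|^2\,dt\qquad\text{for all }u,T.\tag{14}$$
The operator $\mathcal H=MB$ satisfies the hypothesis and attains equality.

*Proof.* Multiplication by $e^{\lambda t}$ turns $B$ into the stable all-pass filter $q(s-\lambda)/q(s+\lambda)$. That filter is causal and unitary on $L^2(\mathbb R)$. Its adjoint therefore acts isometrically on signals supported in $(-\infty,T]$.

On the Hilbert space with norm $[\cdot]_T$, it follows that $BB^*=I$. Hence $[Bu]_T$ is the distance from $u$ to $\ker B$. This kernel consists of the solutions of $q(D)v=0$.

Suppose $\mathcal H$ annihilates these solutions, and choose the one nearest to $u$. Then
$$[\mathcal Hu]_T=[\mathcal Hu-\mathcal Hv]_T\le M[Bu]_T .$$
This holds for every $T$. Tonelli's theorem gives
$$\int_{-\infty}^T|g|^2\,dt=[g]_T^2+2\lambda\int_{-\infty}^T[g]_t^2\,dt ,$$
and (14) follows. The converse holds because $Bv=0$ for each solution $v$. The last assertion follows from $[Bu]_T\le[u]_T$. ∎

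For repeated roots, Theorem 5 requires exact rejection of unbounded signals. The example in §IV-B shows that Theorem 1 requires strictly less.

## VII. Conclusion

For smooth systems that settle, a zero on the imaginary axis has a well-defined multiplicity on bounded signals. It can be read either from a gain inequality or from finitely many terms of a series. At the origin it obeys a composition law and an internal model principle, and it can be increased at will once constant set points are regulated.

Theorems 1–4 rely on smoothness and exponential stability, so they do not cover the cubic filter or the discontinuous controller of [1]. We have not addressed synthesis for repeated zeros away from the origin, or the growth of the best gain with $k$.
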